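# The Capacity of a Boltzmann-Rational Human in Partially Observable Assistance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an AI assistant can learn by talking with a Boltzmann-rational human in a partially observable assistance game. Such a human is careful only to the extent that her answer matters, so any attempt to correct her errors also makes them more frequent. First, we solve the case of a yes/no question. When both answers are equally likely, no scheme of repetition, confirmation, or voting is more accurate than asking once. Second, we prove that the information she reveals about her preferences is bounded independently of the length of the game and the size of the communication channel. If her rationality is $\beta$ and returns range over an interval of length $\Delta$, the exact bound is
$$\max_{0\le x\le\beta\Delta}\;x\int_x^{\beta\Delta}\frac{e^u-1-u}{u^2}\,du\quad\text{nats}.$$
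Third, we show that finding her favorite among $n$ options has a sharp threshold at $\beta\Delta=\log\log n+\log\log\log n$. Finally, we show that the incentive to query preferences by interfering with observations survives every communication channel, and that it can account for almost the whole value of the game.

## 1. Introduction

In an assistance game, a human and an AI assistant maximize a common reward whose parameters only the human knows (Hadfield-Menell et al., 2016; Shah et al., 2020). Emmons et al. (2025) study partially observable assistance games (POAGs) and find three reasons for a perfectly aligned assistant to interfere with the human's observations: to convey its own information, to query her preferences, and to simplify the decisions of a Boltzmann-rational human. They remove the first two incentives by adding an unbounded communication channel, which the human uses without error.

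We ask what that channel carries when the person using it is their Boltzmann-rational human. One might expect it to carry everything, since a questioner facing independent errors can repeat each question until the answer is clear (see Pelc, 2002). But this human's errors depend on the assistant's policy. She chooses each action with probability exponential in its expected return, and she knows how her answers will be used. If the assistant can recover from a wrong answer, she has less reason to give the right one.

We determine the net effect exactly. For a single yes/no question, we find the whole frontier of achievable error probabilities, and their sum is minimized by asking once (Section 4). In a general POAG, the information she reveals is at most a constant that depends only on her rationality and the stakes (Section 5). At high stakes this constant is exponentially larger than what one message can carry, so conversation is valuable, but only up to a fixed limit. The upper bounds cover every assistant policy, including policies that randomize secretly, punish mistakes, or interfere with observations.

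This limit restores the second incentive of Emmons et al. We construct games in which an interfering assistant earns almost the maximum return of $1$, while a non-interfering assistant earns at most $\varepsilon$ with any channel (Section 6).

The human model is logit agent quantal response (McKelvey & Palfrey, 1998); see Ke (2018) for an axiomatic treatment of agents who anticipate their mistakes. The qualitative ideas that weak incentives produce noisy answers and that safeguards invite carelessness are old (Harrison, 1989; Peltzman, 1975). A single Boltzmann choice is an exponential mechanism (McSherry & Talwar, 2007), and the usual likelihood-ratio argument limits $T$ choices to $T\beta\Delta$ nats. To our knowledge, no bound independent of $T$ was known for this model.

Other work studies what noisy humans reveal to an assistant. Fisac et al. (2017) and Malik et al. (2018) compute policies for noisy humans who anticipate the assistant's response. Lazarski & Fisac (2026) prove a ceiling on one-step inference from a non-pedagogic human and show that pedagogy can remove it as $\beta\to\infty$. Our bounds hold at every finite $\beta$, for any number of steps and any convention. Chan et al. (2021) show that a Boltzmann human's *policy* can identify her reward among arbitrarily many candidates. We show that at fixed stakes her *trajectory* cannot, however long it is. Ruiz-Serra et al. (2026) bound the information a trajectory reveals about a goal by the environment's channel capacity. In our setting that capacity is unbounded, and the limit comes from the human.

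## 2. Preliminaries / Setup

### 2.1. Partially Observable Assistance Games

We use the model of Emmons et al. (2025), with finite sets and an arbitrary finite horizon $T$. Logarithms are natural.

**Definition 2.1.** A *POAG* is played by a human $\mathbf H$ and an assistant $\mathbf A$. An initial state $s_0$ and a reward parameter $\theta$ are drawn from a prior, and only $\mathbf H$ sees $\theta$. At each time $t<T$, the players choose actions $a^{\mathbf H}_t,a^{\mathbf A}_t$. The next state is drawn given the current state and the actions. A pair of observations, one for each player, is then drawn given the new state and the actions. Both players receive the *return*
$$U=\sum_{t<T}\gamma^tR(s_t,a_t^{\mathbf H},a_t^{\mathbf A};\theta).$$

A policy may randomize and may depend on the player's own past actions and observations. $\mathbf H$'s policy may also depend on $\theta$. The *trajectory* $Z$ lists all states, actions, and observations.

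An assistant action is *observation-interfering* if another action has the same effect on states and rewards and gives $\mathbf H$ a strictly more informative observation of the state, in Blackwell's sense. We call a policy *non-interfering* if it never takes such an action. A *communication channel* appends to each action a message from a finite set. The other player observes the message, and it has no other effect. A POAG with a channel is again a POAG.

### 2.2. Boltzmann Rationality

**Definition 2.2** (Emmons et al., 2025, Section 6). Fix $\beta>0$. The *Boltzmann response* to an assistant policy $\pi^{\mathbf A}$ is the human policy $\pi^{\mathbf H}$ that satisfies, at each of her possible histories $h$,
$$\pi^{\mathbf H}(a\mid\theta,h)\;\propto\;\exp\!\big(\beta\,\mathbb E_{\pi^{\mathbf H},\pi^{\mathbf A}}[U\mid\theta,h,a]\big).$$

The original definition uses only the future terms of $U$. The past terms contribute equally to every action, so the two forms agree. The response exists and is unique (Lemma A.1). The expectation uses $\mathbf A$'s true policy, so $\mathbf H$'s beliefs are calibrated. Unless stated otherwise, $\mathbf H$ plays this response.

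## 3. Defining Stakes and Guessing Games

**Stakes.** Rationality is only meaningful relative to the scale of the rewards.

**Definition 3.1.** A POAG has *stakes* $\Delta$ if, for each $\theta$, all possible returns lie in an interval of length $\Delta$. It is *normalized* if all returns lie in $[0,1]$.

Shifting and rescaling returns turns a game with stakes $\Delta$ into a normalized game with rationality $\beta\Delta$. Adding a channel does not change the stakes.

**Guessing games.** The simplest task for an assistant is to find the one option that $\mathbf H$ wants.

**Definition 3.2.** An *$n$-option guessing game* is a POAG in which $\theta$ is uniform over $n$ options and independent of $s_0$, the trajectory determines a selected option, and the return is $1$ if that option is $\theta$ and $0$ otherwise. Let $p_n$ be the supremum of the expected return over all such games and all assistant policies.

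Our upper bounds hold for every guessing game. Our lower bounds use only *conversations*, in which the players exchange messages and $\mathbf A$ then selects an option.

## 4. Repeating a Yes/No Question Does Not Improve Accuracy

**Example 4.1.** $\mathbf A$ must schedule a job on a CPU node or a GPU node, and $\mathbf H$ is equally likely to want either. The right node is worth $1$, the wrong node is worth $0$, and $\beta=1$.

If $\mathbf A$ asks once, it is right with probability $e/(1+e)\approx0.731$. A majority of three independent answers of that quality would be right with probability $0.822$. But when $\mathbf A$ takes a majority, $\mathbf H$'s first answer changes her expected return by only $0.390$, and she gets it right with probability $0.596$. Backward induction shows that the majority is right with probability $0.726$.

There are many other things $\mathbf A$ could try. It could ask for confirmation, stop at a secret time, or conceal which answers it has recorded. The next theorem covers all of them.

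Label the options $0$ and $1$. Let $x$ and $y$ be the probabilities that option $1$ is selected when $\theta=1$ and when $\theta=0$, respectively. Asking once gives $(x,y)=(p,1-p)$, where $p=e^\beta/(1+e^\beta)$. Define $\Gamma$ on $(0,p]$ by
$$\int_{\Gamma(x)}^{1-p}\frac{e^{-\beta q}}{q}\,dq=\int_x^{p}\frac{e^{\beta q}}{q}\,dq. \tag{1}$$
Set $\Gamma(0)=0$, and extend $\Gamma$ to $[0,1]$ by making its graph symmetric under $(x,y)\mapsto(1-y,1-x)$.

**Theorem 4.2.** *In every two-option guessing game, every assistant policy satisfies $y\ge\Gamma(x)$. Conversations come arbitrarily close to every point on the graph of $\Gamma$. In particular,*
$$p_2=\frac{e^\beta}{1+e^\beta},$$
*so asking once is optimal.*

The proof is in Appendix B. Further questions can trade one kind of error for the other, but they cannot reduce the total. The best way to make this trade is a *veto window*: for many rounds, one message out of many ends the conversation with option $0$. If $\mathbf H$ never sends that message, she is asked once.

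The theorem also strengthens the `man`/`tldr` example of Emmons et al. (2025, Section 6). There, the better of two flags is worth either $1$ or $7$, and at $\beta=1$ concealing the amount raises the expected return from $3.862$ to $3.928$. Suppose that $\mathbf H$ alone reads the full page and then discusses the flag with $\mathbf A$. Applying Theorem 4.2 to each amount separately shows that the expected return cannot exceed the original $3.862$. No confirmation dialog substitutes for hiding the information.

## 5. The Stakes Limit What A Can Learn

### 5.1. H Has a Finite Capacity

When preferences are richer, additional rounds do reveal more.

**Example 5.1.** $\mathbf H$ installs $T$ packages in turn, choosing one of $k$ versions of each while $\mathbf A$ watches. Exactly one version $\theta_t$ of package $t$ breaks her workflow, and the $\theta_t$ are independent and uniform. The return is $1$ if she avoids every bad version and $0$ otherwise.

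Each choice risks everything, so each choice is informative. But if $T$ is too large, $\mathbf H$ expects to fail eventually whatever she does now, and she chooses almost at random.

We measure what she reveals by the mutual information $I(\theta;Z\mid s_0)$. When $\theta$ and $s_0$ are independent, this bounds everything $\mathbf A$ can learn about $\theta$. Define
$$C(b)=\max_{0\le x\le b}\;x\int_x^b\frac{e^u-1-u}{u^2}\,du .$$

**Theorem 5.2.** *In every POAG with stakes $\Delta$, every assistant policy satisfies*
$$I(\theta;Z\mid s_0)\le C(\beta\Delta).$$
*For all $\beta,\Delta>0$, the bound is approached by Example 5.1 with its return scaled by $\Delta$.*

For instance, $C(1)\approx0.164$ nats. A human with $\beta\Delta=1$ reveals less than a quarter of a bit in a game of any length. As $b\to0$ we have $C(b)\sim b^2/8$, which one yes/no question already achieves. As $b\to\infty$ we have $C(b)\sim e^b/b$, whereas one action carries at most $b$ nats.

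The reason for the bound is that $\mathbf H$'s expected return is a bounded martingale. Her choice departs from uniform randomness only to the extent that it moves this martingale, and a bounded martingale has a finite budget of expected squared movement. To obtain the exact constant, we use the method of special functions for sharp martingale inequalities (Burkholder, 1984). The proof is in Appendix C.1.

### 5.2. Finding H's Favorite Option Has a Sharp Threshold

We next bound how much $\mathbf H$'s choices can improve the return. For $0<v\le1$, let
$$J(v)=\int_v^1\frac{e^{\beta q}}{q}\,dq,\qquad \varphi(v)=e^{-J(v)},\qquad L(\beta)=\int_0^\beta\frac{e^u-1}{u}\,du,$$
and set $\varphi(0)=0$.

**Theorem 5.3.** *Fix a normalized POAG and an assistant policy. Let $V$ be the expected return under the Boltzmann response, and let $V^0$ be the expected return when $\mathbf H$ acts uniformly at random. Then*
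$$\varphi(V)\le V^0,\qquad\text{and hence}\qquad V\le e^{L(\beta)}V^0 .$$
*For every $v\in(0,1)$, there are games with $(V,V^0)$ arbitrarily close to $(v,\varphi(v))$.*

In a guessing game $V^0=1/n$. A simple conversation nearly matches the resulting bound.

**Example 5.4.** $\mathbf A$ lists $n$ configurations and asks $\mathbf H$ to delete one that she does not want. It repeats this until one remains. Deleted configurations never return.

**Theorem 5.5.** *For all $n\ge2$ and $\beta>0$,*
$$\log n\le J(p_n)<\log n+0.58,$$
*and Example 5.4 achieves the right-hand inequality. Moreover:*

1. *For fixed $\beta$, we have $np_n\to e^{L(\beta)}$ as $n\to\infty$.*
2. *If $\beta=\log\log n+\log\log\log n+c$ with $c$ fixed, then $p_n\to1$ for $c>0$ and $p_n\to0$ for $c<0$.*

The proofs are in Appendices C.2 and C.3. A single message succeeds with probability at most $e^\beta/n$, so it needs $\beta$ of order $\log n$. Conversation lowers this requirement exponentially, even though it is of no help for $n=2$.

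## 6. Limited Capacity Is an Incentive for Observation Interference

### 6.1. No Channel Removes the Incentive to Query Preferences

If talk cannot reveal enough, $\mathbf A$ needs to watch a decision that $\mathbf H$ cares about more. It can create one by hiding the fact that a decision is unimportant.

**Example 6.1.** $\mathbf H$'s code suits exactly one of $n$ node types, $\theta$, which is uniform. She is about to run a job herself. Independently of $\theta$, this job is *sensitive* with probability $1/n$. Three things happen in order, with any number of rounds of communication before, between, and during them.

1. $\mathbf A$ chooses whether to blank a status line that says whether the job is sensitive. Both players see the result.
2. $\mathbf H$ picks a node type, which both players see. The reward is $-D$ if the job is sensitive and the type is wrong, and $0$ otherwise.
3. $\mathbf A$ picks a node type for a second job. The reward is $1$ if it is $\theta$ and $0$ otherwise.

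There is no discounting. $\mathbf A$ has no private information, and blanking the line is observation-interfering.

If the line is visible, $\mathbf H$ usually learns that her own pick is harmless, and her pick becomes just another message. If it is blank, she has to take the pick seriously.

**Theorem 6.2.** *For every $\beta>0$ and $\varepsilon\in(0,1/2)$, there are $n$ and $D$ such that the following hold in Example 6.1, for every two-way channel and any number of rounds.*

1. *An interfering assistant policy has expected return at least $1-\varepsilon$.*
2. *Every non-interfering assistant policy has expected return at most $\varepsilon$.*
3. *A non-interfering policy attains at least $1-\varepsilon$ if $\mathbf A$ is told $\theta$, or if $\mathbf H$ plays optimally.*

By the first two parts, every optimal assistant interferes. The third part shows that the gain comes from learning $\theta$. This distinguishes it from the Boltzmann incentive of Emmons et al., which arises when the assistant has nothing to learn about the reward. The proof is in Appendix D.1.

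### 6.2. Breaking H's Calibration Removes the Limit

The interference in Example 6.1 leaves $\mathbf H$'s beliefs calibrated, so it is still subject to Theorem 5.2. Emmons et al. also consider a human who *observes naively*, responding as though no interference were taking place. The Boltzmann version of this human has no capacity limit.

**Proposition 6.3.** *For all $\beta,\varepsilon>0$ and $n\ge2$, there is an $n$-option guessing game with a non-interfering policy $\tilde\pi^{\mathbf A}$ and an interfering policy $\pi^{\mathbf A}$ such that the following holds. If $\mathbf H$ plays the Boltzmann response to $\tilde\pi^{\mathbf A}$ while $\mathbf A$ plays $\pi^{\mathbf A}$, the expected return is at least $1-\varepsilon$.*

In the construction (Appendix D.2), $\mathbf A$ keeps $\mathbf H$ believing that her next answer may be decisive, while it actually takes a vote. With calibrated beliefs, the return in the same game is at most $e^{L(\beta)}/n$. Thus a perfectly aligned assistant can gain almost the full stakes by misleading the human about how much her answers matter.

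## 7. Conclusion

**Limitations and Future Work.** The results concern Definition 2.2. They need not hold for a human who ignores her own future mistakes or whose noise has a different form. That definition also discounts from the start of the game. If $\mathbf H$ instead discounts from the present, or if the stakes grow with the horizon, we do not obtain a horizon-independent bound. The veto windows use the fact that a Boltzmann human responds to the number of equivalent messages; the upper bounds hold whether or not such messages are available. Finally, for each fixed $n\ge3$ we determine $J(p_n)$ only to within $0.58$, and the exactly optimal conversation remains open.

## Impact Statement

Asking the user is a common safeguard for AI assistants. In the model studied here, this safeguard has a limit, and an aligned assistant can benefit from concealing or misrepresenting the importance of a decision. We identify this incentive so that developers can look for it, and we do not recommend acting on it.

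## Appendix A. A Lemma about H's Decision Tree

By a *tree* we mean a finite rooted tree whose leaves carry real values and whose inner nodes are *chance nodes* or *decision nodes*. The *Boltzmann value* $v$ is computed upward from the leaves. At a chance node, it is the expectation of the children's values under a given distribution. At a decision node whose children have values $v_a$, it is their average with weights proportional to $e^{\beta v_a}$. Equivalently,
$$\sum_a e^{\beta v_a}(v_a-v)=0. \tag{2}$$

The *uniform value* $v^0$ is computed in the same way, with equal weights at decision nodes. A Boltzmann average is at least the plain average of the same numbers, so induction gives $v\ge v^0$.

**Lemma A.1.** *Fix a POAG and $\pi^{\mathbf A}$. The Boltzmann response exists and is unique on possible histories. For each $\theta$, there is a tree whose Boltzmann values are $\mathbf H$'s conditional expected returns under this response, and whose uniform values are her conditional expected returns under uniform play. If $\theta$ is independent of $s_0$, then the nodes, the chance probabilities, and the law of $Z$ given each leaf do not depend on $\theta$.*

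*Proof.* Given $\theta$, the probability of a partial trajectory is a product of two factors. The first is $\prod_t\pi^{\mathbf H}(a_t^{\mathbf H}\mid\theta,h_t)$, which is a function of $\mathbf H$'s history. The second collects the initial, transition, observation, and assistant probabilities. It does not involve $\pi^{\mathbf H}$, and it involves $\theta$ only through the law of $s_0$.

The first factor cancels when we condition on $\mathbf H$'s history. Hence neither the law of the partial trajectory given $h_t$, nor the law of her next observation given $(h_t,a)$, depends on $\pi^{\mathbf H}$.

Take her possible histories $h_t$ with $t<T$ as decision nodes and the pairs $(h_t,a)$ as chance nodes. Take the complete histories as leaves, with values $\mathbb E[U\mid\theta,h_T]$. Definition 2.2 is then backward induction on this tree, and all the claims follow. ∎

Our constructions repeatedly use a decision node at which a fraction $1/k$ of the actions have value $0$ and the rest have value $v$. Its Boltzmann value is
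$$S_k(v)=\frac{v}{1+e^{-\beta v}/(k-1)} .$$
For $0<v\le1$ and $k\ge2$,
$$J(S_k(v))-J(v)\le e^{\beta v}\log\frac{v}{S_k(v)}\le\frac1{k-1}. \tag{3}$$

When a conversation finishes early, $\mathbf A$ ignores the remaining messages. This changes no values.

## Appendix B. Proof of Theorem 4.2

Call the graph of $\Gamma$ over $(0,p]$ the *lower arc*. For a point $(x,y)$, write $\lambda=e^{\beta(x+y)}$. Differentiating (1) shows that on the lower arc
$$\Gamma'(x)=\lambda y/x. \tag{4}$$

Since $\lambda>1$, the ratio $\Gamma(x)/x$ is increasing. So is $\lambda$, and therefore $\Gamma'$ is strictly increasing on $(0,p]$. Because $p=e^\beta(1-p)$, we have $\Gamma'(p)=1$. The reflection replaces slopes by their reciprocals. Thus $\Gamma$ is continuous, strictly increasing, and convex on $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)=1$.

It follows that
$$K=\{(x,y)\in[0,1]^2:y\ge\Gamma(x)\}$$
is convex, contains the diagonal, and is invariant under the reflection. The main step is the following inequality, which is designed to be combined with (2).

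**Lemma B.1.** *For every $u\in(0,p]$ and every $(x,y)\in K$,*
$$F_u(x,y):=e^{-\beta y}\Big(\frac{y}{\Gamma(u)}-1\Big)-e^{\beta x}\Big(\frac xu-1\Big)\ge0 .$$

*Proof.* **Step 1.** Along the lower arc, the function $(1-\beta y)e^{\beta y}-(1+\beta x)e^{-\beta x}$ tends to $0$ as $x\to0$. By (4), its derivative in $x$ is $\beta^2xe^{-\beta x}(1-\Gamma'(x)^2)$, which is positive for $0<x<p$. The function is therefore positive. Multiplying it by $e^{\beta x}$ gives
$$\beta x+\beta\lambda y<\lambda-1\qquad\text{on the lower arc.} \tag{5}$$

**Step 2.** For $0<x\le1$, let $\rho(x)=\lambda x/y$ with $y=\Gamma(x)$. On the lower arc, (4) and (5) give
$$x\,(\log\rho)'(x)=\beta x+\beta\lambda y+1-\lambda<0 .$$
So $\rho$ decreases on $(0,p]$ to $\rho(p)=e^{2\beta}$.

**Step 3.** We show that $\rho\le e^{2\beta}$ on $[p,1]$. For $x\in[0,p]$ and $y=\Gamma(x)$, the reflected point satisfies $\rho(1-y)=e^{2\beta-\psi(x)}$, where
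$$\psi(x)=\beta(x+y)+\log(1-x)-\log(1-y).$$
We need $\psi\ge0$. We have $\psi(0)=\psi(p)=0$. For $0<x<p$, (4) and (5) give
$$x\,\psi'(x)=\beta x+\beta\lambda y-\frac{x}{1-x}+\frac{\lambda y}{1-y}<\frac{\lambda}{1-y}-\frac1{1-x}=\frac{e^{\psi(x)}-1}{1-x}.$$
Thus $\psi'<0$ wherever $\psi<0$. This rules out a negative minimum, so $\psi\ge0$.

**Step 4.** We prove the lemma when $y=\Gamma(x)$. At the origin, $F_u=0$. For $x>0$, (4) gives
$$\frac{\partial}{\partial u}F_u(x,y)=\frac{ye^{-\beta y}}{u^2}\big(\rho(x)-\rho(u)\big).$$

If $x\le p$, then by Step 2 the minimum over $u$ is at $u=x$, where $F_u(x,y)=0$.

If $x>p$, then by Steps 2 and 3 the derivative is nonpositive, so $F_u(x,y)\ge F_p(x,y)$. Substituting $p=e^\beta(1-p)$ shows that $F_p(x,y)=F_p(1-y,1-x)$. This is nonnegative by the cases already proved.

**Step 5.** Fix $x$. The function $y\mapsto e^{-\beta y}(y-\Gamma(u))$ first increases and then decreases, so $F_u(x,\cdot)$ attains its minimum over $[\Gamma(x),1]$ at an endpoint. Step 4 handles $y=\Gamma(x)$. For $y=1$, the inequality $e^{\beta x}(x-u)\le e^\beta(1-u)$ gives $F_u(x,1)\ge F_u(1,1)\ge0$. ∎

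*Proof of Theorem 4.2.* By Lemma A.1, both values of $\theta$ share the same nodes and chance probabilities. Label each node with the pair $(x,y)$ of conditional probabilities that option $1$ is selected. The node's value is $x$ when $\theta=1$ and $1-y$ when $\theta=0$. We show by induction that every label lies in $K$.

At a leaf, $x=y$. At a chance node, the label is a convex combination of the children's labels. At a decision node with children $(x_a,y_a)\in K$,
$$x=\frac{\sum_ae^{\beta x_a}x_a}{\sum_ae^{\beta x_a}},\qquad y=\frac{\sum_ae^{-\beta y_a}y_a}{\sum_ae^{-\beta y_a}} .$$

Suppose that $y<\Gamma(x)$. Choose $u\in(0,x)$ with $y<\Gamma(u)$. Exchanging the two options reflects all labels and the point $(u,\Gamma(u))$, and it preserves this pair of inequalities. So we may assume $u\le p$. Then
$$\sum_aF_u(x_a,y_a)=\Big(\frac y{\Gamma(u)}-1\Big)\sum_ae^{-\beta y_a}-\Big(\frac xu-1\Big)\sum_ae^{\beta x_a}<0,$$
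which contradicts Lemma B.1. Hence the root's label lies in $K$.

The tangent to $\Gamma$ at $p$ has slope $1$, so $x-y\le2p-1$ throughout $K$. The expected return $(x+1-y)/2$ is therefore at most $p$, and asking once attains this.

It remains to approach the lower arc. Use an even number $k$ of messages, and implement asking once by assigning half of them to each option. Prepending a round in which one message immediately selects option $0$ changes the root's label from $(x,y)$ to
$$\Big(\frac{x}{1+e^{-\beta x}/(k-1)},\;\frac{y}{1+e^{\beta y}/(k-1)}\Big)=(x,y)-\frac1k\big(xe^{-\beta x},\,ye^{\beta y}\big)+O(k^{-2}).$$

Prepend $\lceil ks\rceil$ such rounds and let $k\to\infty$. By convergence of Euler's method, the label tends to the time-$s$ solution of $\dot x=-xe^{-\beta x}$, $\dot y=-ye^{\beta y}$ started at $(p,1-p)$. At that point both sides of (1) equal $s$. Varying $s\ge0$ traces the lower arc. Exchanging the options and taking limits gives the rest of the graph. ∎

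## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.2

Normalize the game, and write $\beta$ for $\beta\Delta$. Define
$$f(q)=e^{\beta q}-1-\beta q,\qquad g(q)=\frac{f(q)}{q^2}=\beta^2\int_0^1(1-s)e^{\beta qs}\,ds,\qquad B(v)=v\int_v^1g(q)\,dq .$$
The integral formula shows that $g$ is positive and increasing on $\mathbb R$. Substituting $u=\beta q$ gives $\max_{[0,1]}B=C(\beta)$.

**Lemma C.1.** *For all $v,x\in[0,1]$,*
$$B(x)+f(v-x)\le B(v)+B'(v)(x-v).$$
*In particular, $B$ is concave.*

*Proof.* Since $g$ is increasing, $\int_v^xg\ge g(v)(x-v)$ for either order of $v$ and $x$. Since $x\ge0$,
$$\begin{aligned}B(v)+B'(v)(x-v)-B(x)&=x\int_v^xg(q)\,dq-vg(v)(x-v)\\&\ge g(v)(x-v)^2\\&\ge g(v-x)(v-x)^2=f(v-x).\end{aligned}$$
Concavity follows from $f\ge0$. ∎

**Upper bound.** Fix $\theta$ and consider its tree. At a decision node with value $v$ and $m$ children, let $\pi$ be the Boltzmann distribution, and let $\kappa$ be its Kullback–Leibler divergence from the uniform distribution. Then
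$$\kappa=\beta v-\log\Big(\frac1m\sum_ae^{\beta v_a}\Big)=\log\sum_a\pi(a)e^{\beta(v-v_a)}\le\sum_a\pi(a)f(v-v_a). \tag{6}$$
The inequality uses $\log z\le z-1$ and $\sum_a\pi(a)v_a=v$.

We claim that the expected sum of the $\kappa$'s from a node of value $v$ onward is at most $B(v)$. At a leaf, this holds because $B\ge0$. At a chance node, it follows by induction from concavity. At a decision node, (6), induction, and Lemma C.1 bound the sum by
$$\sum_a\pi(a)\big[f(v-v_a)+B(v_a)\big]\le B(v).$$

Let $P$ be the law of play under the Boltzmann response and $P^0$ the law under uniform play. By the factorization in Lemma A.1, $P^0(Z\mid\theta,s_0)$ does not depend on $\theta$, and
$$\frac{P(Z\mid\theta,s_0)}{P^0(Z\mid s_0)}=\prod_t m\,\pi^{\mathbf H}(a_t^{\mathbf H}\mid\theta,h_t).$$
Taking expected logarithms gives
$$I(\theta;Z\mid s_0)=\mathbb E\sum_t\kappa_t-\mathbb E\,\mathrm{KL}\big(P(Z\mid s_0)\,\|\,P^0(Z\mid s_0)\big)\le C(\beta). \tag{7}$$

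**Lower bound.** Formalize Example 5.1 by letting the state record $\mathbf H$'s choices and paying the reward at the last step, with $\gamma=1$. By symmetry, the sequence $(a_t^{\mathbf H}-\theta_t\bmod k)_t$ is independent of $\theta$. Her action sequence is therefore uniform, and the subtracted term in (7) vanishes.

Once $\mathbf H$ has chosen a bad version, all values are $0$ and $\kappa=0$. Before that, her value with $j$ rounds left is $v_j$, where $v_0=1$ and $v_{j+1}=S_k(v_j)$. This is also her probability of surviving those rounds. With $j+1$ rounds left, she fails immediately with probability
$$\delta_j=\frac{v_j-v_{j+1}}{v_j}=\frac1{1+(k-1)e^{\beta v_j}}\in\Big[\frac{e^{-\beta}}k,\frac1k\Big].$$
By the first equality in (6), the divergence at that node is
$$-\beta v_j\delta_j-\log\Big(1-\frac{1-e^{-\beta v_j}}k\Big)=\delta_jf(v_j)+O(k^{-2}),$$
where the constant depends only on $\beta$. She reaches this round without failure with probability $v_T/v_{j+1}$. Hence
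$$I(\theta;Z\mid s_0)=v_T\sum_{j=0}^{T-1}\frac{v_j}{v_{j+1}}\,g(v_j)\,(v_j-v_{j+1})+O(T/k^2).$$

Let $v^*\in(0,1)$ maximize $B$, and let $T$ be the first index with $v_T\le v^*$. The bounds on $\delta_j$ give $T=O(k)$, $v_T\to v^*$, and $v_j/v_{j+1}=1+O(1/k)$. As $k\to\infty$, the expression converges as a Riemann sum to $B(v^*)=C(\beta)$. ∎

For the asymptotics stated after the theorem, note that the integrand in the definition of $C$ tends to $1/2$ as $u\to0$. As $b\to\infty$, its integrals over $[0,b]$ and over $[b-\sqrt b,b]$ are both $(1+o(1))e^b/b^2$.

### C.2. Proof of Theorem 5.3

**Lemma C.2.** *The function $\varphi$ is convex and satisfies $e^{-L(\beta)}v\le\varphi(v)\le v$. In any tree with leaf values in $[0,1]$, every node satisfies $\varphi(v)\le v^0$.*

*Proof.* We have
$$\frac{\varphi(v)}v=\exp\Big(-\int_v^1\frac{e^{\beta q}-1}q\,dq\Big),$$
which increases from $e^{-L(\beta)}$ to $1$ as $v$ goes from $0$ to $1$. Thus $\varphi'(v)=e^{\beta v}\varphi(v)/v$ is increasing. This proves the first sentence.

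We next show that for $x\in[0,1]$ and $v\in(0,1]$,
$$\frac{\varphi(x)}{\varphi(v)}-1-e^{\beta x}\Big(\frac xv-1\Big)\ge0. \tag{8}$$
Equality holds if $x=0$. For $x>0$, let $r(v)=ve^{\beta v}/\varphi(v)$. This function is decreasing, because $v(\log r)'(v)=1+\beta v-e^{\beta v}<0$. The derivative in $v$ of the left side of (8) is $\varphi(x)(r(x)-r(v))/v^2$. The left side is therefore minimized at $v=x$, where it vanishes.

Now use induction on the tree. At a leaf, $\varphi(v)\le v=v^0$. At a chance node, use convexity. At a decision node, the claim is trivial if $v=0$. Otherwise, sum (8) over $x=v_a$. The exponential terms cancel by (2), leaving
$$\varphi(v)\le\frac1m\sum_a\varphi(v_a)\le\frac1m\sum_av_a^0=v^0 .\qquad∎$$

*Proof of Theorem 5.3.* Apply Lemma C.2 to the tree of each $\theta$, and average over $\theta$ using convexity. This gives both inequalities.

For tightness, take Example 5.1 with $T=\lceil kJ(v)\rceil$ and let $k\to\infty$. Then $V^0=(1-1/k)^T\to\varphi(v)$. The bound just proved and (3) give
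$$-\log V^0\le J(V)\le \frac{T}{k-1}.$$
Both ends tend to $J(v)$, so $V\to v$. ∎

### C.3. Proof of Theorem 5.5

**The bounds on $J(p_n)$.** Under uniform play, the selected option is independent of $\theta$, so $V^0=1/n$. Theorem 5.3 gives $J(p_n)\ge\log n$ and $np_n\le e^{L(\beta)}$.

Implement Example 5.4 with $n!$ messages, divided equally among the remaining options. Its value is $S_n(S_{n-1}(\cdots S_2(1)))$. Since $J$ is decreasing, (3) gives
$$J(p_n)\le\sum_{k=2}^n\frac1{k-1}<\log n+0.58 .$$
The last step holds because $\sum_{j=1}^{n-1}1/j-\log n$ increases to Euler's constant.

**Part 1.** Use $k$ messages, one of which means "veto." $\mathbf A$ proposes the options $n,n-1,\dots,2$ in order. It selects the current proposal $j$ if $\lceil k\log j\rceil$ rounds pass without a veto, and it moves to the next proposal as soon as a veto occurs. If every proposal is vetoed, it selects option $1$.

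Suppose that $\theta=i$. While $i$ is proposed, a veto has value $0$. By (3), the value $w_i$ at the start of that window satisfies
$$J(w_i)\le\frac{\lceil k\log i\rceil}{k-1},$$
where $w_1=1$. Hence $\liminf_{k\to\infty}w_i\ge\varphi^{-1}(1/i)$.

Now consider the window for some $j>i$ as a tree of its own. Acceptance has value $0$, and every veto leads to the same continuation value $w$. The Boltzmann value of this tree is at least its uniform value, which is
$$\big(1-(1-1/k)^{\lceil k\log j\rceil}\big)w\ge(1-1/j)\,w.$$
The product of these factors over $j=i+1,\dots,n$ is $i/n$. Averaging over $i$ and letting $k\to\infty$ gives
$$np_n\ge\frac1n\sum_{i=1}^n i\,\varphi^{-1}(1/i).$$
Since $\varphi(v)/v\to e^{-L(\beta)}$ as $v\to0$, the summands tend to $e^{L(\beta)}$. So does their average.

**Part 2.** For each fixed $v\in(0,1)$,
$$J(v)=\int_{\beta v}^\beta\frac{e^u}u\,du=(1+o(1))\frac{e^\beta}\beta=(e^c+o(1))\log n .$$
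If $c>0$, then eventually $J(v)>J(p_n)$, so $p_n>v$. If $c<0$, then eventually $J(v)<J(p_n)$, so $p_n<v$. Since $v$ was arbitrary, the claim follows. ∎

## Appendix D. Proofs for Section 6

### D.1. Proof of Theorem 6.2

Choose $n$ so that $3e^{L(2\beta)}/n\le\varepsilon$. We then take $D$ sufficiently large in terms of $n$, $\beta$, and $\varepsilon$ alone.

**Part 1.** Let $\mathbf A$ blank the line, ignore all messages, and copy $\mathbf H$'s pick. The right pick has value $1$, and each wrong pick has value $-D/n$. The expected return is at least
$$1-(1+D/n)\,n\,e^{-\beta(1+D/n)},$$
which tends to $1$ as $D\to\infty$.

**Part 2.** A non-interfering policy always shows the line. Fix such a policy and a value of $\theta$.

Consider a node at which $\mathbf H$ makes her pick knowing that the job is sensitive. Whatever message accompanies it, the right pick has value in $[0,1]$, and each wrong pick has value in $[-D,1-D]$. Every pick can be paired with the same number of messages, so she errs with probability at most $ne^{-\beta(D-1)}$. The node's value is thus at least $-Dne^{-\beta(D-1)}$, which is at least $-1/n$ for large $D$.

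The value of a node at which she has just learned that the job is sensitive is an average of such values, so it lies in $[-1/n,1]$. Replace each of these nodes by a leaf with the same value. This leaves all remaining Boltzmann values unchanged, and every leaf of the new tree lies in $[-1/n,1]$.

Let $v_\theta$ and $v_\theta^0$ be the Boltzmann and uniform values of the new tree's root. The new leaves are reached with total probability $1/n$. On the other leaves, the return is the indicator that $\mathbf A$ picks $\theta$, and under uniform play the trajectory is independent of $\theta$. Hence $\mathbb E_\theta v_\theta^0\le2/n$.

Add $1/n$ to every leaf, halve the result, and double $\beta$. This preserves all choice probabilities and puts the leaves in $[0,1]$. Lemma C.2 gives
$$v_\theta+1/n\le e^{L(2\beta)}(v_\theta^0+1/n).$$
Averaging over $\theta$, the expected return is at most $3e^{L(2\beta)}/n\le\varepsilon$.

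**Part 3.** If $\mathbf A$ knows $\theta$, it can show the line and pick $\theta$. The expected return is then at least $1-De^{-\beta D}$, which tends to $1$. If $\mathbf H$ plays optimally, $\mathbf A$ can show the line and copy her pick. She then picks $\theta$, and the return is $1$. ∎

### D.2. Proof of Proposition 6.3

In each of $N$ rounds, $\mathbf H$ names an option, which $\mathbf A$ observes. A fresh fair coin is then drawn as part of the state and displayed to $\mathbf H$. In each round, $\mathbf A$ may take an observation-interfering action that forces the display to read "tails." At the end, $\mathbf A$ selects an option.

The policy $\tilde\pi^{\mathbf A}$ never interferes. It selects the option named in the first round whose coin is heads, or a uniformly random option if there is no such round.

Consider the Boltzmann response to this policy at a history with only tails. The current answer is decisive with probability $1/2$ and is otherwise ignored. Naming $\theta$ therefore has value exactly $1/2$ more than naming any other option.

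The policy $\pi^{\mathbf A}$ always forces tails and selects the most frequently named option. Given $\theta$, the answers are then independent and identically distributed, and $\theta$ is $e^{\beta/2}$ times as likely as each other option. By the law of large numbers, $\mathbf A$ selects $\theta$ with probability tending to $1$ as $N\to\infty$. ∎
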